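\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\KB}{\mathcal{K}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\bfK}{\mathbf{K}}
\newcommand{\Not}{\mathbf{not}\,}
\newcommand{\OB}[1]{\mathsf{OB}_{#1}}
\newcommand{\lfp}{\mathbf{lfp}\,}
\newcommand{\gfp}{\mathbf{gfp}\,}
\newcommand{\wf}{\mathit{wf}}
\newcommand{\add}{\mathit{add}}
\newcommand{\ext}{\mathit{extract}}
\newcommand{\head}{\mathit{head}}
\newcommand{\bodyp}{\mathit{body}^{+}}
\newcommand{\bodyn}{\mathit{body}^{-}}
\newcommand{\parity}{\mathit{par}}

\title{How Much Must Stable Revision Remember?}
\author{Claude}
\date{Autonomous unpublished manuscript}

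\begin{document}
\maketitle

\begin{abstract}
Recurrent approximators let stable revision consult its previous iteration. On a hybrid MKNF knowledge base with $n$ atoms, Killen and You's recurrent approximator does so by adding $n$ bits to the underlying lattice. We ask how many bits a sound approximator needs for an equally precise least stable fixpoint. It needs none if one evaluation may run nested fixpoint computations, but without memory one evaluation is P-hard. If an evaluation treats the ontology as a black box and makes polynomially many queries in $o(n/\log n)$ rounds, then $\Omega(n)$ bits are necessary, whatever they store. If it is a polynomial-size circuit of constant depth, then $n/\mathrm{polylog}\,n$ bits are necessary, even when the ontology is a single literal. We also show that no sound first-order approximator without memory reaches the well-founded model whenever the recurrent approximator does.
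\end{abstract}

\section{Introduction}

In approximation fixpoint theory (AFT)~\cite{dmt}, stable revision improves a pair $(T,P)$ of true and possibly-true atoms by rebuilding each set from nothing. The new $P$ is built with reference to the old $T$ alone. An atom that was found to be false is therefore forgotten, unless its falsity made some other atom true.

This matters for hybrid MKNF knowledge bases~\cite{motik,knorr}, where an ontology can refute the head of a rule and falsity then travels backward into the body. Liu and You's approximator~\cite{liuyou22} takes one such step for positive rules. Killen and You~\cite{killen} take arbitrarily many by moving from pairs to 4-tuples $(T,F,U,P)$, whose inner components record the previous iteration. They call this structure a \emph{tetralattice}, and they define a \emph{recurrent approximator} $\Phi$ on it. They motivate the larger structure by the difficulty of making the same inferences with pairs. We ask whether it is in fact necessary, and whether a much smaller structure would do.

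\begin{example}\label{ex-intro}
Let the ontology be $\neg c$. For each $v\in\{a,b,d\}$ take the rules
\[
\bfK v\leftarrow \Not v',\Not v''.\qquad
\bfK v'\leftarrow \Not v,\Not v''.\qquad
\bfK v''\leftarrow \Not v,\Not v'.
\]
Add $\bfK c\leftarrow\bfK a$ and $\bfK c\leftarrow \bfK b,\Not a$. Stable revision with $\Phi$ finds that $c$ is false, then $a$, then $b$. No atom is true in every model, so these conclusions leave no trace in $T$.

An approximator on pairs must reach the same result within one increasing computation of $P$. It can never withdraw an atom. At some point it must add $d$, already certain that backward propagation will never reach $d$.
\end{example}

The example suggests that an approximator which forgets has to predict the outcome of the whole propagation in a single evaluation. We turn this into the following results.\footnote{All proofs are in Appendix~\ref{appendix}.} The \emph{memory} of an approximator is an arbitrary finite lattice attached to the lattice of atom sets, and an approximator is \emph{sound} if its least stable fixpoint approximates every model.

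\begin{itemize}
\item Every recurrent approximator can be replaced by an ordinary one that has the same least stable fixpoint and no new stable fixpoints (Theorem~\ref{thm-flat}). For $\Phi$ the overhead is polynomial, but every sound replacement without memory is P-hard to evaluate once (Theorem~\ref{thm-phard}).
\item Suppose that an evaluation has unlimited computing power, but sees the ontology only through polynomially many queries in $o(n/\log n)$ rounds. A sound approximator with $o(n)$ bits of memory then misses $\Omega(n)$ of the atoms that $\Phi$ shows to be false, on some knowledge bases (Theorem~\ref{thm-oracle}). As $\Phi$ uses one round and $n$ bits, its memory is optimal in this setting up to a constant factor.
\item If an evaluation is a polynomial-size circuit of constant depth, then $n/\mathrm{polylog}\,n$ bits are needed, even for the ontology $\neg c$ (Theorem~\ref{thm-circuit}).
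\item The knowledge bases behind these bounds have models, but no well-founded model. A separate argument shows that sound first-order approximators without memory fail to compute some of the well-founded models that $\Phi$ computes (Theorem~\ref{thm-fo}).
\end{itemize}

The closest earlier work constructs operators. Ji et al.~\cite{ji} propagate falsity with operators that keep the set of false atoms explicitly, and Sheela et al.~\cite{sheela} extend these to rules with classical negation. Vanbesien et al.~\cite{vanbesien} enlarge the approximation spaces of AFT in another direction. Circuit lower bounds were applied to propagators by Bessiere et al.~\cite{bessiere}, who bound the size of CNF decompositions. Unit propagation retains every literal that it derives, so the cost of forgetting does not arise in their setting. We know of no earlier lower bound on the memory used by stable revision.

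Section~\ref{sec-prelim} fixes notation, and Section~\ref{sec-flat} removes recurrence over arbitrary lattices. Section~\ref{sec-mknf} recalls hybrid MKNF knowledge bases and $\Phi$. Section~\ref{sec-memory} defines memory and identifies what a single evaluation must accomplish. The lower bounds follow in Section~\ref{sec-lower}.

\section{Preliminaries}\label{sec-prelim}

Let $\langle\LL,\preceq\rangle$ be a complete lattice. A monotone operator $f$ on $\LL$ has a least fixpoint $\lfp f$ and a greatest fixpoint $\gfp f$. If $f(x)\preceq x$, then $\lfp f\preceq x$. Products of lattices are ordered componentwise unless we say otherwise, and subscripts select components. Logarithms are binary.

The \emph{precision ordering} on $\LL^2$ has $(T,P)\preceq_p(T',P')$ iff $T\preceq T'$ and $P'\preceq P$. Following~\cite{killen}, we require neither symmetry nor consistency of approximators.

\begin{definition}
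An \emph{(ordinary) approximator} is a $\preceq_p$-monotone operator $o$ on $\LL^2$. Its \emph{stable fixpoints} are the fixpoints of the $\preceq_p$-monotone operator
\[
S(o)(T,P)=\big(\lfp o(\cdot,P)_1,\ \lfp o(T,\cdot)_2\big).
\]
The least stable fixpoint is written $\wf(o)$.
\end{definition}

Now let $x\mapsto x^c$ be an order-reversing involution of $\LL$, such as set complement.

\begin{definition}[\cite{killen}]
A \emph{recurrent approximator} is an approximator $o$ on $(\LL^2)^2$, with arguments written $(T,F,U,P)$, such that $o(T,F,U,P)_{2,3}=(P^c,T^c)$.
\end{definition}

Its stable fixpoints all have the form $(T,P^c,T^c,P)$. We identify such a tuple with the pair $(T,P)$.

A \emph{circuit} has AND and OR gates of unbounded fan-in. Its size is the number of these gates. Negations count toward neither size nor depth.

\section{Removing Recurrence}\label{sec-flat}

Given a recurrent approximator $o$, define
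\begin{align*}
R_1(T,P)&=\lfp o(\cdot,P^c,T^c,P)_1,\qquad
R_2(T,P)=\lfp o(T,P^c,T^c,\cdot)_4,\\
o^\flat(T,P)&=\big(\lfp R_1(\cdot,P),\ \gfp R_2(T,\cdot)\big).
\end{align*}
The operator $o^\flat$ recomputes the history that $o$ would have stored. This is an application of Beki\'c's method of solving simultaneous fixpoint equations one component at a time~\cite{bekic}.

\begin{theorem}\label{thm-flat}
For every recurrent approximator $o$, the operator $o^\flat$ is an ordinary approximator. Each stable fixpoint of $o^\flat$ is a stable fixpoint of $o$, and $\wf(o^\flat)=\wf(o)$. If $\LL$ has finite height $n\ge1$, one evaluation of $o^\flat$ takes $O(n^2)$ evaluations of $o$.
\end{theorem}

Recurrence thus adds no least stable fixpoints to AFT. Any proof that it is needed must limit what one evaluation can do.

\section{Hybrid MKNF Knowledge Bases}\label{sec-mknf}

A \emph{knowledge base} $\KB=(\OO,\PP)$ has an ontology $\OO$, which we identify with its first-order translation, and a finite set $\PP$ of ground rules
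\[
\bfK h\leftarrow\bfK a_1,\dots,\bfK a_i,\Not b_1,\dots,\Not b_j.
\]
For such a rule $\rho$, put $\head(\rho)=h$, $\bodyp(\rho)=\{a_1,\dots,a_i\}$ and $\bodyn(\rho)=\{b_1,\dots,b_j\}$. Throughout, $A$ is the set of atoms in $\PP$ and $n=|A|$. For $X,Z\subseteq A$, let $\OB{X}=\{\OO\}\cup X$ and
\begin{align*}
\add(X,Z)={}&\{a\in A\mid\OB{X}\models a\}\\
&\cup\{\head(\rho)\mid \rho\in\PP,\ \bodyp(\rho)\subseteq X,\ \bodyn(\rho)\cap Z=\emptyset\},\\
\Gamma(Z)={}&\lfp\add(\cdot,Z).
\end{align*}

We use the 3-valued semantics of Knorr et al.~\cite{knorr} only through the following form of Liu and You's characterization~\cite{liuyou17}.

\begin{proposition}\label{prop-models}
A pair $(T,P)\in\wp(A)^2$ is induced by a 3-valued MKNF model of $\KB$ iff $T\subseteq P$, $\OB{P}$ is consistent, $T=\Gamma(P)$ and $P=\Gamma(T)$.
\end{proposition}

We call these pairs \emph{models}. A set $Z$ is a \emph{total model} if $(Z,Z)$ is a model. The \emph{well-founded model} is the $\preceq_p$-least model, if there is one.

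Killen and You's recurrent approximator is given by
\begin{align*}
\Phi(T,F,U,P)_1&=\add(T,P),\\
\Phi(T,F,U,P)_4&=\add(P,T)\setminus\big(\ext_0(T,P)\cup\ext_1(T,F)\big),\\
\ext_0(T,P)&=\{a\in A\mid \OB{P}\text{ is consistent and }\OB{T}\models\neg a\},\\
\ext_1(T,F)&=\{a\in A\mid\text{some }\rho\in\PP\text{ has }\head(\rho)\in F,\\
&\hspace{5.5em}\bodyn(\rho)\subseteq F\text{ and }\bodyp(\rho)\setminus\{a\}\subseteq T\}.
\end{align*}
Their definition has a parameter $\mathit{filter}$, which we have set to the constant $\{\emptyset\}$. A larger filter extracts more atoms, so it only makes $\Phi$ harder to match.

\begin{proposition}\label{prop-sound}
Every model of $\KB$ is a stable fixpoint of $\Phi$ and of $\Phi^\flat$.
\end{proposition}

Passing to $\Phi^\flat$ therefore loses no models. It can even discard stable fixpoints in which remembered falsity justifies itself.

\begin{example}
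Take an empty ontology and the rules $\bfK u\leftarrow\Not u$, $\bfK a\leftarrow\Not u$ and $\bfK b\leftarrow\bfK a$. The pair $(\emptyset,\{u\})$ is not a model, but it is a stable fixpoint of $\Phi$: the atom $a$ is extracted because $b$ is false, and $b$ is false because $a$ is extracted. The operator $\Phi^\flat$ sends this pair to the model $(\emptyset,\{u,a,b\})$.
\end{example}

\section{Approximators with Memory}\label{sec-memory}

To ask whether something smaller than the tetralattice would suffice, we let an approximator store any information in any encoding.

\begin{definition}
A \emph{scheme} assigns to each knowledge base $\KB$ of some class an approximator $o_\KB$ on $(\wp(A)\times\MM)^2$, where $\MM$ is a finite lattice that depends only on $A$. It uses $\log|\MM|$ \emph{bits of memory}, and it is \emph{memoryless} if $|\MM|=1$.

If $\wf(o_\KB)=((T,\alpha),(P,\beta))$, then $(T,P)$ is the \emph{result} of the scheme on $\KB$. The scheme is \emph{sound} if its result is always $\preceq_p$-below every model. It \emph{misses} the atoms in $P\setminus\wf(\Phi)_2$.
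\end{definition}

Regrouping $(T,F,U,P)$ as $((T,F),(P,U))$ makes $\Phi$ a sound scheme with $\MM=\wp(A)$, that is, with $n$ bits. The scheme $\Phi^\flat$ is sound and memoryless, and it misses nothing.

Our main bounds use knowledge bases on which $\Phi$ finds everything that can soundly be found, and all of it is negative.

\begin{definition}
A knowledge base is \emph{tight} with \emph{survivors} $Q$ if $\wf(\Phi)=(\emptyset,Q)$, the union of its total models is $Q$, and their intersection is empty.
\end{definition}

On a tight knowledge base, a sound scheme has
\[
\wf(o_\KB)=\big((\emptyset,\alpha),(Q\cup E,\beta)\big),
\]
where $E$ is the set of missed atoms. We call $w=(\alpha,\beta,E)$ the \emph{record} of $\KB$. For any triple $w=(\alpha,\beta,E)$, whether or not it is the record of $\KB$, and any $X\subseteq A$, let
\[
\mathit{new}_\KB(w,X)=\Big(\text{the atoms in }o_\KB\big((\emptyset,\alpha),(X\cup E,\beta)\big)_2\Big)\setminus(X\cup E).
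\]
Computing this set takes one evaluation of $o_\KB$.

\begin{lemma}\label{lem-step}
Fix a sound scheme. Let $\KB$ be tight with survivors $Q$ and record $w$. For every $X\subsetneq Q$, the set $\mathit{new}_\KB(w,X)$ is a nonempty subset of $Q\setminus X$.
\end{lemma}

However many iterations went into producing the record, it must now enable one evaluation to name a further survivor without error. We give two constructions that make this difficult. For a finite set $V$, let $\mathit{Choice}(V)$ contain the three rules displayed in Example~\ref{ex-intro} for each $v\in V$. For $Y\subseteq V$ write $Y'=\{v'\mid v\in Y\}$, and likewise $Y''$ and $\hat Y$.

\begin{lemma}\label{lem-tight}
\begin{enumerate}
\item[(a)] Let $H$ be a nonempty set of implications $b_1\wedge\dots\wedge b_j\to v$ over $V$, with $j\ge0$. Let $\KB_H$ have the ontology $\neg c$, the rules $\mathit{Choice}(V)$, and a rule
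\[
\bfK c\leftarrow\bfK v,\Not b_1,\dots,\Not b_j
\]
for each implication. Let $Y$ be the complement in $V$ of the least set closed under $H$. Then $\KB_H$ is tight with survivors $V'\cup V''\cup Y$.
\item[(b)] Let $G$ be a monotone operator on $\wp(V)$ with $G(V)=V\neq\emptyset$. Let $\KB_G$ have the rules $\mathit{Choice}(V)$ and $\bfK c\leftarrow\bfK v,\Not\hat v$ for each $v\in V$. Let its ontology consist of $\neg c$ and the implications
\[
\textstyle\bigwedge X\to\hat v\qquad\text{for }X\subseteq V\text{ and }v\in V\setminus G(V\setminus X).
\]
Let $Y=V\setminus\lfp G$. Then $\KB_G$ is tight with survivors $V'\cup V''\cup Y\cup\hat Y$.
\end{enumerate}
\end{lemma}

\section{Lower Bounds}\label{sec-lower}

We begin with memoryless schemes. The inner iteration in $\Phi^\flat$ cannot be replaced by a fast parallel computation unless $\mathrm{P}=\mathrm{NC}$.

\begin{theorem}\label{thm-phard}
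Suppose that a memoryless scheme is sound and misses nothing on knowledge bases with ontology $\neg c$. Given such a $\KB$ and sets $X,Z\subseteq A$, it is P-hard under logspace reductions to decide whether $o_\KB(\emptyset,X)_2$ meets $Z$.
\end{theorem}

The approximators of~\cite{liuyou22,killen} use the ontology only through calls to a reasoner. We model this as follows. A \emph{query} asks whether $\OO$ is consistent with a set of literals over $A$. A scheme \emph{uses $q$ queries in $r$ rounds} if a deterministic procedure, given $\PP$ and an argument, computes the value of $o_\KB$ with at most $r$ successive batches of queries, at most $q$ queries in total, and no other access to $\OO$. Its running time is not restricted. The scheme $\Phi$ uses $3n+1$ queries in one round.

\begin{theorem}\label{thm-oracle}
There is an $\varepsilon>0$ with the following property. For each sufficiently large $n\equiv1\pmod{16}$, there is a distribution on knowledge bases that share one program with $n$ atoms and have propositional Horn ontologies of polynomial size, such that every sound scheme with
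\[
\log|\MM|\le\varepsilon n
\]
that uses $q$ queries in $r$ rounds, where $r\log(qn)\le\varepsilon n$, misses more than $\varepsilon n$ atoms with probability at least $1-2^{-\varepsilon n}$.
\end{theorem}

The ontology hides a random sequence of false atoms, and it discloses an entry only to a query that covers all the earlier ones. Hidden layers of this kind are a standard device against parallel queries~\cite{kuw,balkanski}, and we count descriptions in the manner of Gennaro and Trevisan~\cite{gennaro}. The additional difficulty here is that stable revision evaluates the approximator many times, and the growing set $P$ could carry information from one evaluation to the next. We show that, while few atoms of $V$ have been added, no choice of them lets an evaluation see the second half of the sequence. The first $\Omega(n)$ survivors in $V$ must then be guessed.

The next theorem hides nothing from the approximator. Fix $V$, so that $n=3|V|+1$, and consider the knowledge bases $\KB_H$ in which each implication has at most one premise. Their rules have at most two body literals. Encode $H$ by one bit per possible implication. A scheme \emph{has depth $d$ and size $s$} on this class if, for all $\alpha,\beta\in\MM$, some circuit of depth $d$ and size $s$ computes the atoms of $o_{\KB_H}((T,\alpha),(P,\beta))_2$ from the bits of $H$, $T$ and $P$. The scheme $\Phi$ has constant depth and polynomial size.

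\begin{theorem}\label{thm-circuit}
For each $d\ge1$ there is an $\varepsilon_d>0$ with the following property. For every nonempty $V$ and every $s\ge n$, there is a distribution on the class above under which each sound scheme of depth $d$ and size $s$ satisfies, for all integers $z\ge0$,
\[
\Pr[\text{at most $z$ atoms are missed}]\ \le\ |\MM|^2\,(n+1)^{z+1}\,2^{-\varepsilon_d\,n/(\log s)^{2d+2}}.
\]
In particular, a sound scheme of depth $d$ and polynomial size that misses nothing needs $\Omega(n/(\log n)^{2d+2})$ bits of memory.
\end{theorem}

The knowledge base is split into independent blocks, and any survivor in a block reveals the parity of that block's input. The blocks adapt the familiar reduction from parity to reachability~\cite{fss}. By Lemma~\ref{lem-step}, one evaluation predicts each parity from the record and the survivors of the other blocks. We rule this out with a resampling lemma that is close in spirit to Viola's unpredictability theorem~\cite{viola}. We derive it from Tal's bound on Fourier tails~\cite{tal}.

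Finally, one might ask only that a scheme find the well-founded model whenever $\Phi$ does. Represent a knowledge base with ontology $\neg c$ as a structure whose elements are its atoms and rules. The structure has relations for heads, positive bodies and negative bodies, a constant $c$, and an arbitrary linear order, which we treat as part of the input. A memoryless scheme is \emph{first-order} if two fixed first-order formulas, with additional unary predicates $T$ and $P$, define the components of $o_\KB(T,P)$. With a further unary predicate $F$, such formulas define $\Phi$.

\begin{theorem}\label{thm-fo}
For every sound memoryless first-order scheme, there is a knowledge base with ontology $\neg c$ on which $\wf(\Phi)$ is the well-founded model and the result of the scheme is not.
\end{theorem}

The proofs in this section apply soundness only to total models. All four theorems therefore also cover schemes that are sound only for the two-valued semantics of~\cite{motik}.

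\section{Summary}

Recurrence can always be removed without changing the least stable fixpoint. Its benefit is that each evaluation of the approximator can be simple. For sound schemes as precise as $\Phi$, this benefit requires $\Theta(n)$ bits when evaluations make polynomially many ontology queries in $o(n/\log n)$ rounds. On the class of Theorem~\ref{thm-circuit}, it requires $n$ bits up to a polylogarithmic factor when evaluations have constant depth and polynomial size. In both settings, storing the previous set of false atoms is close to the most economical choice.

\section{Future Work}

We do not know whether the polylogarithmic factor in Theorem~\ref{thm-circuit} can be removed. Theorem~\ref{thm-fo} shows that first-order schemes need some memory to compute well-founded models, but it does not say how much. For memoryless schemes with polynomially many queries, the number of rounds needed to match $\Phi$ lies between $\Omega(n/\log n)$ and $O(n^2)$, by Theorems~\ref{thm-oracle} and~\ref{thm-flat}.

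\appendix
\section{Appendix: Proofs}\label{appendix}

\begin{proof}[Proof of Theorem~\ref{thm-flat}]
The first component of $o$ is monotone in $T,F$ and antitone in $U,P$. The reverse holds for the fourth component. Hence $R=(R_1,R_2)$ is $\preceq_p$-monotone.

The second and third components of $o$ are constant during the two least fixpoint computations of stable revision. Therefore
\[
S(o)(T,F,U,P)=\big(\lfp o(\cdot,P^c,U,P)_1,\ P^c,\ T^c,\ \lfp o(T,F,T^c,\cdot)_4\big).
\]
It follows that the stable fixpoints of $o$ are exactly the tuples $(T,P^c,T^c,P)$ with $R(T,P)=(T,P)$. This correspondence preserves precision in both directions.

The first component of $o^\flat(T,P)$ is an antitone function of $P$ alone, and the second is an antitone function of $T$ alone. Thus $o^\flat$ is an approximator and $S(o^\flat)=o^\flat$. By definition, each fixpoint of $o^\flat$ is a fixpoint of $R$. In particular $\wf(o)\preceq_p\wf(o^\flat)$.

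Let $(T,P)=\wf(o)$. As this pair is a fixpoint of $R$, we have $\lfp R_1(\cdot,P)\preceq T$ and $P\preceq\gfp R_2(T,\cdot)$. So $o^\flat(T,P)\preceq_p(T,P)$, which gives $\wf(o^\flat)\preceq_p\wf(o)$.

If $\LL$ has height $n$, each component of $o^\flat$ consists of two nested iterations of at most $n+1$ steps each.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-models}]
We include the argument for completeness. An MKNF interpretation pair $(M,N)$ consists of sets of first-order interpretations with $\emptyset\ne N\subseteq M$. It induces the set $T$ of atoms true throughout $M$ and the set $P$ of atoms true throughout $N$. Let $(M_1,N_1)$ induce $(T_1,P_1)$. A rule holds when its head is at least as true as its body. So $(M_1,N_1)$ satisfies $\KB$, with $\mathbf{not}$ evaluated in $(M,N)$, iff
\begin{equation}\label{eq-sat}
\OO\text{ holds throughout }M_1,\qquad \add(T_1,P)\subseteq T_1,\qquad\add(P_1,T)\subseteq P_1.
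\end{equation}
The pair $(M,N)$ is an MKNF model iff it meets~\eqref{eq-sat} and no strictly larger pair, under componentwise inclusion, does.

Write $[X]$ for the set of interpretations that satisfy $\OB{X}$. If $(M,N)$ is an MKNF model, then $T\subseteq P$ and $\OB{P}$ is consistent. Also $\Gamma(P)\subseteq T$ and $\Gamma(P)\subseteq\Gamma(T)\subseteq P$. The pair $([\Gamma(P)],[\Gamma(T)])$ contains $(M,N)$, induces $(\Gamma(P),\Gamma(T))$ and meets~\eqref{eq-sat}. It must equal $(M,N)$, which gives the two equations.

Conversely, under the four conditions, $([T],[P])$ induces $(T,P)$ and meets~\eqref{eq-sat}. Any $(M_1,N_1)$ that meets~\eqref{eq-sat} has $T_1\supseteq\Gamma(P)=T$ and $P_1\supseteq\Gamma(T)=P$. Hence $M_1\subseteq[T]$ and $N_1\subseteq[P]$.

When $M=N$, Knorr et al.\ compare only with pairs that have $M_1=N_1$. This changes nothing, since then $\Gamma(P)=\Gamma(T)$.
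\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-sound}]
Let $(T,P)$ be a model and let $a\in P$. Since $T\subseteq P$ and $\OB{P}$ is consistent, $\OB{T}\not\models\neg a$. So $a\notin\ext_0(T,X)$ for every $X$. A rule $\rho$ witnessing $a\in\ext_1(T,P^c)$ would have $\bodyp(\rho)\subseteq P$ and $\bodyn(\rho)\cap T=\emptyset$. Its head would lie in $\Gamma(T)=P$ and also in $P^c$, which is impossible.

No atom of $P$ is extracted, so the iteration that defines $R_2(T,P)$ coincides with the one that defines $\Gamma(T)$. Thus $R_2(T,P)=P$. The map $R_1(\cdot,P)$ is constant with value $\Gamma(P)=T$. Hence $(T,P)$ is a stable fixpoint of $\Phi$. Moreover $R_2(T,X)\subseteq\Gamma(T)=P$ for all $X$, so $\gfp R_2(T,\cdot)=P$ and $\Phi^\flat(T,P)=(T,P)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-step}]
Let $f=o_\KB((\emptyset,\alpha),\cdot)_2$ and $y=(X\cup E,\beta)$. We have $\lfp f=(Q\cup E,\beta)$. As $E\cap Q=\emptyset$, the element $y$ lies strictly below $\lfp f$. Monotonicity gives $f(y)\preceq\lfp f$, so all new atoms lie in $Q\setminus X$ and the memory component of $f(y)$ is at most $\beta$. If there were no new atom, we would have $f(y)\preceq y$ and hence $\lfp f\preceq y$, a contradiction.
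\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-tight}]
Let $Q$ be the claimed set of survivors. Let $Z=Y\cup(V\setminus Y)'$ in case (a), and $Z=Y\cup(V\setminus Y)'\cup\hat Y$ in case (b). We first check that $V'$, $V''$ and $Z$ are total models. Each contains exactly one of $v,v',v''$ for every $v$, so the choice rules reproduce exactly those atoms. In case (b) the ontology derives no atom $\hat v$ from $V'$ or $V''$, since $G(V)=V$. It derives exactly $\hat Y$ from $Y$, since $G(V\setminus Y)=V\setminus Y$. No rule for $c$ fires. For $V'$ and $V''$ its positive body fails. For $Z$, a rule whose positive body is in $Y$ has a negated atom in $Z$; in case (a) this is because $V\setminus Y$ is closed under $H$.

These three models have empty intersection and union $Q$. By Proposition~\ref{prop-sound}, $\wf(\Phi)=(\emptyset,P)$, where $P$ contains every total model. It remains to show that $P\subseteq Q$.

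Consider the stages $X\subseteq P$ of the iteration that defines $R_2(\emptyset,P)=P$. If $c\notin X$, then $\OB{X}$ is consistent and $c\in\ext_0(\emptyset,X)$. By induction $c\notin P$.

In case (a), suppose the premises of an implication lie outside $P$. Its conclusion is then in $\ext_1(\emptyset,P^c)$, and so it lies outside $P$. Thus $V\setminus P$ is closed under $H$, and $P\cap V\subseteq Y$.

In case (b), $\hat v$ can first enter after a stage $X$ only if $v\notin G(V\setminus X)$. By monotonicity this implies $v\notin G(V\setminus P)$. So each $v\in G(V\setminus P)$ has $\hat v\notin P$, hence $v\in\ext_1(\emptyset,P^c)$, hence $v\notin P$. We obtain $G(V\setminus P)\subseteq V\setminus P$, and therefore $\lfp G\subseteq G(V\setminus P)$. For $v\in\lfp G$, neither $v$ nor $\hat v$ is in $P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-phard}]
The circuit value problem is P-complete under logspace reductions~\cite{ladner}. Given a circuit with its input, use De Morgan's laws to build two disjoint monotone circuits with constant inputs: $C_1$ with the same value, and $C_0$ with the opposite value. Let $V$ be the set of their nodes. Let $H$ contain
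\begin{itemize}
\item the implication $\to g$ for each input node $g$ of value $1$;
\item for each AND gate $g$, the implication from the conjunction of its inputs to $g$;
\item for each OR gate $g$, an implication from each of its inputs to $g$;
\item for each of the two circuits, an implication from its output node to each of its nodes.
\end{itemize}
The least closed set contains every node of the circuit whose value is $1$. It contains only the nodes of value $1$ in the other circuit. So $Y$ is nonempty and lies in the circuit whose value is $0$.

The record is trivial. By Lemmas~\ref{lem-step} and~\ref{lem-tight}(a), the set $o_{\KB_H}(\emptyset,V'\cup V'')_2\cap V$ is a nonempty subset of $Y$. It meets the nodes of $C_0$ iff the given circuit has value $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-oracle}]
\emph{The distribution.} Let $n=16k+1$ and $|V|=4k$. Choose $\omega=(\omega_1,\dots,\omega_{2k})$ uniformly from $V^{2k}$, with repetitions allowed. Call $F\subseteq V$ \emph{small} if $|F|\le2k$. Let $j(F)$ be the largest $j\in\{0,\dots,2k\}$ with $\omega_1,\dots,\omega_j\in F$, and put
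\[
G(F)=\begin{cases}\{\omega_i\mid 1\le i\le\min(j(F)+1,\,2k)\}&\text{if $F$ is small,}\\ V&\text{otherwise.}\end{cases}
\]
This operator is monotone, $G(V)=V$, and $\lfp G=\{\omega_1,\dots,\omega_{2k}\}$. So $|Y|\ge2k$.

We use $\KB_G$, whose program has $n$ atoms and does not depend on $\omega$. The condition $v\notin G(V\setminus X)$ says that $|X|\ge2k$ and that $X$ meets $\{\omega_1,\dots,\omega_{i-1}\}$ for each $i$ with $\omega_i=v$. It has a monotone circuit of polynomial size. With a fresh ontology atom for each gate, we obtain a Horn ontology of polynomial size that has the same consequences over $A$.

For $X,B\subseteq A$, the ontology is consistent with $X\cup\{\neg b\mid b\in B\}$ iff $c\notin X$ and $B$ is disjoint from $X\cup\{\hat v\mid v\notin G(V\setminus X)\}$. We may therefore assume that each query is a set $F\subseteq V$ and is answered with $G(F)$. We may also assume $q,r\ge1$.

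Call $F$ \emph{deep} if it is small and $j(F)\ge k$. The prefix $\omega_1,\dots,\omega_k$ determines whether $F$ is deep. If $F$ is not deep, the prefix also determines $G(F)$.

\medskip\noindent\emph{One evaluation.} We claim that an evaluation at a fixed argument asks a deep query with probability at most $(qn)^r2^{-k}$.

Whether it does so depends only on the prefix. Take a prefix for which the first deep query occurs in round $u$. Let $p_0=0$. For $1\le t\le u$, let $p_t$ be the maximum of $p_{t-1}$ and the numbers $\min(j(F)+1,k)$ for the small queries $F$ of round $t$. Then $p_u=k$, and we put $p_t=k$ for $u<t\le r$. For $t\le u$, the entries $\omega_1,\dots,\omega_{p_{t-1}}$ determine all answers before round $t$, and hence the queries of round $t$.

The prefix can therefore be reconstructed from $p_1,\dots,p_r$ together with the following data for each $t$ with $p_t>p_{t-1}$:
\begin{itemize}
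\item the index of a small query $F$ of round $t$ that attains $p_t$, with at most $q$ possibilities;
\item the entries $\omega_i$ with $p_{t-1}<i<p_t$, which lie in $F$ and so have at most $2k$ possibilities each;
\item the entry $\omega_{p_t}$, with $4k$ possibilities.
\end{itemize}
There are at most $(k+1)^r(2q)^r(2k)^k$ such descriptions, out of $(4k)^k$ prefixes. Since $2(k+1)\le n$, the claim follows.

\medskip\noindent\emph{All early evaluations.} Let $W$ be the set of triples $(\alpha,\beta,E)$ with $|E|\le\varepsilon n$. Write $h_2$ for the binary entropy function. For $\varepsilon\le1/2$ we have $|W|\le2^{(2\varepsilon+h_2(\varepsilon))n}$. Put $g=\lfloor k/16\rfloor$. The number of sets $D\subseteq V$ with $|D|\le g$ is at most $2^{4k\,h_2(1/64)}\le2^{k/2}$. For such a set let
\[
X(D)=V'\cup V''\cup D\cup\hat D.
\]
Call the prefix \emph{bad} if, for some $w\in W$ and some such $D$, the evaluation that computes $\mathit{new}_{\KB_G}(w,X(D))$ asks a deep query. By the claim,
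\[
\Pr[\text{the prefix is bad}]\le|W|\,(qn)^r\,2^{-k/2}.
\]

\medskip\noindent\emph{Guessing survivors.} Order $V$. For each $w\in W$, start with $D=\emptyset$ and repeat the following $g$ times. Add to $D$ the least $v\notin D$ such that $v$ or $\hat v$ is in $\mathit{new}_{\KB_G}(w,X(D))$; if there is none, add the least $v\notin D$. Call the final set $D_w$. It has $g$ elements.

If the scheme misses at most $\varepsilon n$ atoms, then the record $w$ of $\KB_G$ is in $W$. Since $g<|Y|$, Lemmas~\ref{lem-step} and~\ref{lem-tight}(b) apply at every step, and they give $D_w\subseteq Y$.

Now condition on a prefix that is not bad. It determines $D_w$ for every $w\in W$. The entries $\omega_{k+1},\dots,\omega_{2k}$ are still independent and uniform, and $D_w\subseteq Y$ requires all of them to avoid $D_w$. This has probability $(1-g/(4k))^k\le2^{-g/4}$. Altogether,
\[
\Pr[\text{at most $\varepsilon n$ atoms are missed}]\le 2^{(2\varepsilon+h_2(\varepsilon))n}\big(2^{\varepsilon n-k/2}+2^{-g/4}\big).
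\]
For large $n$, both $k/2$ and $g/4$ exceed $n/2000+1$. Any $\varepsilon>0$ with $4\varepsilon+h_2(\varepsilon)\le1/2000$ then makes the right side at most $2^{-\varepsilon n}$.
\end{proof}

For Theorem~\ref{thm-circuit} we use the following result of Tal~\cite{tal}. For each $d\ge2$ there is a constant $c_d\ge1$ such that, with $\tau(d,s)=c_d(\log s)^{d-1}$, every $\pm1$-valued function $f$ with a circuit of depth $d$ and size $s\ge2$ satisfies
\begin{equation}\label{eq-tal}
\sum_{|J|\ge t}\widehat f(J)^2\le2\cdot2^{-t/\tau(d,s)}\qquad\text{for all }t>0.
\end{equation}
Here $\widehat f(J)$ are the Fourier coefficients of $f$. The bound also holds for the $\{0,1\}$-valued version of $f$, whose nonconstant coefficients are half as large in absolute value.

\begin{lemma}\label{lem-resample}
Let $x=(x_1,\dots,x_m)$ have independent components with finite ranges. Let $x^{(i)}$ be obtained by replacing $x_i$ with an independent copy. Let $f(x)\in\{0,1\}$ be computed by a circuit of depth $d\ge2$ and size $s\ge2$, each input of which is an arbitrary Boolean function of a single $x_i$. Put $\mu=\Pr[f(x)=1]$, and suppose that
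\[
\Pr[f(x)=1\text{ and }f(x^{(i)})=0]\ge\mu/3\qquad\text{for every }i.
\]
Then $\mu\le2m\cdot2^{-m/(12\,\tau(d,s))}$.
\end{lemma}

\begin{proof}
Assume $\mu>0$, and put $t=\tau(d,s)\log(2m/\mu)\ge1$. Draw two independent copies $u^0,u^1$ of $x$. For $y\in\{0,1\}^m$ let $f_u(y)=f(u_1^{y_1},\dots,u_m^{y_m})$. When $u$ is fixed, each input of the circuit is a constant or a literal in $y$, so~\eqref{eq-tal} applies to $f_u$.

Let $y$ be uniform, and let $y^{\oplus i}$ be $y$ with bit $i$ flipped. The Fourier formula for total influence, Parseval's identity and~\eqref{eq-tal} give
\begin{align*}
\sum_i\Pr_y[f_u(y)=1\text{ and }f_u(y^{\oplus i})=0]
&=2\sum_J|J|\,\widehat{f_u}(J)^2\\
&\le2\big(t\,\mathbb{E}_y f_u+2m\cdot2^{-t/\tau(d,s)}\big)
=2\big(t\,\mathbb{E}_yf_u+\mu\big).
\end{align*}
Average over $u$. The two points selected by $y$ and $y^{\oplus i}$ are distributed as $(x,x^{(i)})$. We get $m\mu/3\le2(t+1)\mu$, so $m\le12t$. This rearranges to the stated bound.
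\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-circuit}]
Let $\ell=\lceil5\,\tau(d+1,s+1)\rceil=O((\log s)^d)$ and $m=\lfloor|V|/(4\ell+4)\rfloor$. Implied constants depend only on $d$. If $m=0$, then $n=O((\log s)^d)$, and the claimed bound is at least $1$ for small $\varepsilon_d$. So assume $m\ge1$, in which case $m=\Omega(n/(\log s)^d)$.

\medskip\noindent\emph{The distribution.} Choose $x_1,\dots,x_m$ independently and uniformly from $\{0,1\}^\ell$. Write $\parity(x_i)$ for the parity of $x_i$. Select distinct elements $v(i,e,t,b)\in V$ for $1\le i\le m$, $0\le t\le\ell$ and $e,b\in\{0,1\}$. We call $i$ the \emph{block} and $e$ the \emph{copy}. Let $H(x)$ contain $\to v$ for each unselected $v$, and the implications
\begin{gather*}
\to v(i,e,0,0),\qquad v(i,e,\ell,b)\to v(i,e,0,b\oplus e),\\
v(i,e,t-1,b)\to v(i,e,t,b\oplus x_{i,t})\quad(1\le t\le\ell).
\end{gather*}
Write $\KB_x$ for $\KB_{H(x)}$.

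Starting from $v(i,e,0,0)$, the implications reach one element for each $t$ and then return to $v(i,e,0,\parity(x_i)\oplus e)$. If $e\ne\parity(x_i)$, a second pass reaches the rest of the copy. If $e=\parity(x_i)$, nothing more is reached. Hence $Y=\bigcup_iY_i(x_i)$, where
\[
Y_i(x_i)=\{v(i,\parity(x_i),t,1\oplus x_{i,1}\oplus\dots\oplus x_{i,t})\mid0\le t\le\ell\}.
\]

\medskip\noindent\emph{Predicting parities.} Fix a triple $w=(\alpha,\beta,E)$. Put
\[
X_i(x)=V'\cup V''\cup\bigcup_{j\ne i}Y_j(x_j).
\]
Let $g_i(x)=1$ if $\mathit{new}_{\KB_x}(w,X_i(x))$ contains an element of block $i$ and copy $1$, and let $g_i(x)=0$ otherwise. Let $f_w(x)=1$ iff $g_i(x)=\parity(x_i)$ for all $i$.

Suppose that $w$ is the record of $\KB_x$. By Lemmas~\ref{lem-step} and~\ref{lem-tight}(a), $\mathit{new}_{\KB_x}(w,X_i(x))$ is a nonempty subset of $Y_i(x_i)$ for each $i$. Thus $f_w(x)=1$.

\medskip\noindent\emph{Applying Lemma~\ref{lem-resample}.} Each bit of $H(x)$, each bit of $X_i(x)$ and each $\parity(x_i)$ is a function of a single block of $x$. From these inputs, $g_i$ has a circuit of depth $d+1$ and size $s+1$. So $f_w$ has a circuit of depth $d+3$ and size at most $m(s+3)+1\le s^3$.

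Fix all blocks except $x_i$. Then $X_i(x)$ is constant, and each bit of $H(x)$ is a constant or a literal in $x_i$. Thus $g_i$ has a circuit of depth $d+1$ and size $s+1$ in the $\ell$ bits of $x_i$. By~\eqref{eq-tal} with $t=\ell$, its correlation with parity is at most $\sqrt{2\cdot2^{-5}}=1/4$. It therefore differs from parity on at least $3/8$ of the values of $x_i$. Whatever $x$ is, resampling $x_i$ makes $f_w$ zero with probability at least $3/8$. Lemma~\ref{lem-resample} gives
\[
\Pr[w\text{ is the record of }\KB_x]\le2m\cdot2^{-m/(12\,\tau(d+3,s^3))}\le(n+1)\,2^{-\varepsilon_d\,n/(\log s)^{2d+2}}
\]
for a suitable $\varepsilon_d>0$.

There are at most $|\MM|^2(n+1)^z$ triples with $|E|\le z$, and summing over them proves the inequality. If the scheme misses nothing, its left side is $1$ for $z=0$. Taking logarithms gives the bound on memory.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-fo}]
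Schwentick~\cite{schwentick} proved that connectivity of finite undirected graphs with a built-in linear order is not definable by a sentence $\exists X_1\dots\exists X_j\,\varphi$, where the $X_i$ are unary and $\varphi$ is first-order. Suppose that a sound memoryless first-order scheme returns the well-founded model whenever $\Phi$ does. We construct such a sentence.

Take an ordered graph with vertex set $V=\{v_1<\dots<v_m\}$, where $m\ge2$. Let $\KB$ have the ontology $\neg c$ and the rules
\begin{align*}
&\bfK v\leftarrow\Not v',\Not p.\qquad\bfK v'\leftarrow\Not v,\Not p.&&\text{for }v\in V,\\
&\bfK c\leftarrow\bfK v,\Not u.&&\text{for adjacent }u,v,\text{ in both orders},\\
&\bfK c\leftarrow\bfK v_1.\qquad\bfK p\leftarrow\Not v_1,\dots,\Not v_m.
\end{align*}
The set $\{p\}$ is always a total model. So the result $(T^*,P^*)$ of the scheme has $T^*\subseteq\{p\}$.

Suppose the graph is disconnected, and let $C$ be the component of $v_1$. Then $C'\cup(V\setminus C)$ is a total model without $p$. Hence $p\notin T^*$.

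Suppose the graph is connected, and let $(T,P)=\wf(\Phi)$. As in Lemma~\ref{lem-tight}, $c\notin P$. Through $\ext_1$, the complement of $P$ contains $v_1$ and every neighbour of a vertex that it contains. So $P\cap V=\emptyset$ and $p\in\Gamma(P)=T$. It follows that $P\subseteq\Gamma(T)\subseteq\Gamma(\{p\})=\{p\}$. By Proposition~\ref{prop-sound}, $(T,P)$ lies below every model. It therefore equals $(\{p\},\{p\})$ and is the well-founded model. By assumption, $p\in T^*$.

Thus the graph is connected iff $p\in T^*$. We claim that this holds iff
\begin{equation}\label{eq-mnp}
\exists X\subseteq A:\quad o_\KB(\emptyset,X)_2\subseteq X\ \text{ and }\ p\in o_\KB(\emptyset,X)_1.
\end{equation}
Given such an $X$, we have $P^*\subseteq\lfp o_\KB(\emptyset,\cdot)_2\subseteq X$. Then $(\emptyset,X)\preceq_p(T^*,P^*)$, and so $p\in o_\KB(T^*,P^*)_1=T^*$. Conversely, let $p\in T^*$ and take $X=\lfp o_\KB(\emptyset,\cdot)_2$. The same comparison gives $o_\KB(\emptyset,X)_1\subseteq T^*=\{p\}$. If this set were empty, $(\emptyset,X)$ would be a stable fixpoint, which would force $T^*=\emptyset$. So~\eqref{eq-mnp} holds.

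The atoms of $\KB$ are two copies of $V$ and two further elements. Its rules are indexed by two copies of $V$, the ordered pairs of adjacent vertices, and two further elements. Order these lexicographically. The structure of $\KB$ is then first-order interpretable in the ordered graph, and a set $X\subseteq A$ amounts to two subsets of $V$ and two bits. Substituting the formulas of the scheme into~\eqref{eq-mnp} defines connectivity by an existential monadic sentence, contrary to Schwentick's theorem.
\end{proof}

\end{document}
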